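# Weak Convergence of the Randomized Kaczmarz Algorithm at the Critical Step-size in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

With step-size 2 and noiseless data, each step of the randomized Kaczmarz algorithm (RK) is a reflection, so the distance to the target never decreases. We ask whether the last iterate can still converge weakly. We prove that it does so in mean square, for every target, exactly when the sampling distribution has no finite-dimensional component. For irreducible distributions with compact support, the error is controlled by the *reciprocal* of the effective dimension, so a larger hypothesis space is learned faster. When the effective dimension is regularly varying, we find the exact asymptotic error for every target, with no source condition, and show that the rescaled error has a Gaussian limit. Almost sure weak convergence holds for power-law spectra and fails for exponentially decaying ones. In kernel-based online learning, the limit is the Gaussian process whose covariance is the kernel. For the Gaussian kernel on an interval, the algorithm converges in mean square, yet returns arbitrarily close to its initial value infinitely often.

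**Keywords:** randomized Kaczmarz algorithm, random reflections, weak convergence, effective dimension, Gaussian process, recurrence

## 1 Introduction

Let $H$ be a real separable Hilbert space of infinite dimension, and let $\xi,\xi',\xi_1,\xi_2,\dots$ be independent unit vectors with common law $\rho$. To recover $x^0\in H$ from the values $y_k=\langle\xi_k,x^0\rangle$, RK with step-size $\eta$ computes
$$x_1=0,\qquad x_{k+1}=x_k+\eta\,(y_k-\langle\xi_k,x_k\rangle)\,\xi_k. \tag{1}$$
Write $r_k=x_k-x^0$ and $L=\mathbb E[\xi\otimes\xi]$.

In Euclidean spaces, RK converges exponentially at a speed set by the condition number [15]. Guo, Lin and Zhou [8] argued that in Hilbert spaces the natural mode of convergence is the weak one. For $0<\eta<2$ and $x^0,x'\in L^{1/4}(H)$, they proved that $\mathbb E\langle x',r_{k+1}\rangle^2$ and $\mathbb E\langle \xi',r_{k+1}\rangle^2$ are $O(1/k)$. Their constant grows like $(2-\eta)^{-2}$ as $\eta\uparrow2$. Following [2, 3], Dereziński and Dong [4] obtained the optimal order $1/k$ for the second error without a source condition. Their theorem is stated in finite dimension with a dimension-free constant, and covers steps that are positive contractions, that is, $\eta\le1$.

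These results rest on the dissipation in the identity
$$\|r_{k+1}\|^2=\|r_k\|^2-\eta(2-\eta)\langle\xi_k,r_k\rangle^2 .$$
At $\eta=2$ there is none, and the iterates stay on a sphere centered at $x^0$. In finite dimension they cannot converge to $x^0$, so methods based on random reflections add an averaging step; see Steinerberger [14] and Han, Su and Xie [10]. In infinite dimension, however, the center of a sphere lies in its weak closure. The viewpoint of [8] therefore leads to a question that does not seem to have been considered.

*Does RK need dissipation in order to converge weakly? If not, how fast and in what sense does it converge at $\eta=2$?*

The question also concerns online learning. Let $K$ be a Mercer kernel with $K(t,t)=1$ and reproducing kernel Hilbert space $\mathcal H_K$. Taking $\xi_k=K(t_k,\cdot)$ with independent $t_k\sim\mu$, and $\eta=2$, turns (1) into
$$f_1=0,\qquad f_{k+1}=f_k+2\,(f^0(t_k)-f_k(t_k))\,K(t_k,\cdot). \tag{2}$$

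Section 2 states the answers and compares them with related work. Sections 3, 4 and 5 treat mean squares, limit laws and sample paths, respectively. Three technical lemmas are proved in Appendix A.

## 2 Main Results and Discussions

Let $\{(\lambda_i,\phi_i)\}$ be an orthonormal eigensystem of $L$, so that $\sum_i\lambda_i=1$. When $L$ is injective, we order the eigenvalues decreasingly. The effective dimension is
$$\mathcal N(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda},\qquad\lambda>0.$$

**Definition 2.1.** *A closed subspace $V$* splits *$\rho$ if $\rho(V\cup V^\perp)=1$. We consider two assumptions.*

- **(C)** *The support $\Sigma$ of $\rho$ is compact, and only $\{0\}$ and $H$ split $\rho$.*
- **(R)** *For some $\alpha\in[0,1)$ and all $c>0$, $\mathcal N(c\lambda)/\mathcal N(\lambda)\to c^{-\alpha}$ as $\lambda\downarrow0$.*

Since $\ker L$ splits $\rho$, Assumption (C) implies that $L$ is injective and that $\mathcal N(\lambda)\to\infty$ as $\lambda\downarrow0$. Assumption (R) holds, for example, if $\lambda_i\sim c\,i^{-1/\alpha}$ with $0<\alpha<1$.

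**Convergence in Mean Square.** The first theorem holds for every $\rho$.

**Theorem 2.2.** *Let $\eta=2$. Then $\mathbb E\langle x',r_k\rangle^2\to0$ for all $x^0,x'\in H$ if and only if no nonzero finite-dimensional subspace splits $\rho$. If instead $\eta>2$, then $\mathbb E\langle x^0,r_{2k+1}\rangle^2$ grows exponentially for some $x^0$.*

The next bound remains valid up to and including the endpoint.

**Theorem 2.3.** *Assume (C). There is a constant $C$, depending only on $\rho$, such that for $1\le\eta\le2$, $k\ge1$ and $x^0,x'\in L^{1/4}(H)$,*
$$\mathbb E\langle x',r_{k+1}\rangle^2\le\frac{C\,\|L^{-1/4}x^0\|^2\,\|L^{-1/4}x'\|^2}{\mathcal N(1/k)+(2-\eta)k}.$$
*The same bound, without the factor $\|L^{-1/4}x'\|^2$, holds for $\mathbb E\langle\xi',r_{k+1}\rangle^2$.*

Under (R), we can identify the leading term at $\eta=2$. Put
$$u_k=\frac1{\Gamma(1-\alpha)\,\mathcal N(1/(4k))}\quad(k\ge1),\qquad u_0=u_1 .$$

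**Theorem 2.4.** *Assume (C) and (R), and let $\eta=2$. For every $x^0\in H$, we have $\mathbb E\langle\xi',r_{k+1}\rangle^2\le C\|x^0\|^2u_k$ with $C=C(\rho)$, and*
$$\lim_{k\to\infty}u_k^{-1}\,\mathbb E\langle\xi',r_{k+1}\rangle^2=\|x^0\|^2 .$$
*If $x^0$ and $x'$ both lie in $L^{1/4}(H)$, or if one of them lies in $L^{1/2}(H)$, then*
$$\lim_{k\to\infty}u_k^{-1}\,\mathbb E\langle x',r_{k+1}\rangle^2=\|x^0\|^2\|x'\|^2 .$$

Thus the leading term sees only the norm of the target, and not its smoothness. For $\lambda_i\sim c\,i^{-1/\alpha}$ the rate is $k^{-\alpha}$, which improves as the eigenvalues decay more slowly.

**The Limit Law.** Let $g_1,g_2,\dots$ be independent standard normal variables.

**Theorem 2.5.** *Assume (C) and (R), and let $\eta=2$. For every $x^0\in H$,*
$$u_k^{-1/2}L^{1/2}r_{k+1}\ \longrightarrow\ \|x^0\|\sum_i\sqrt{\lambda_i}\,g_i\phi_i\qquad\text{in distribution in }H.$$

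So any fixed set of coordinates $\langle\phi_i,r_{k+1}\rangle$ behaves like coordinates of a uniform point on a sphere of radius $\|x^0\|$ and dimension $1/u_k$; compare [5].

**Sample Paths.** Write $\Lambda_d=\sum_{i>d}\lambda_i$.

**Theorem 2.6.** *Let $\eta=2$.*

*(a) Assume (C), and (R) with $\alpha>0$. Then, almost surely, $x_k\to x^0$ weakly for all $x^0\in H$.*

*(b) Assume only that $L$ is injective and $\theta:=\liminf_d\Lambda_d^{1/d}<1$. Then for each $x^0\neq0$, almost surely $x_k$ does not converge weakly to $x^0$. If $\theta=0$, then $\liminf_k\|x_k\|=0$ almost surely.*

We leave open the almost sure behavior for intermediate spectra such as $\lambda_i\asymp e^{-\sqrt i}$.

**Application to Online Learning.** Let $\mu$ have full support on a compact connected metric space, and let $\mathcal H_K$ be infinite-dimensional. The set $\Sigma=\{K(t,\cdot)\}$ is compact and connected, and its span is dense. A splitting subspace $V$ partitions it into the closed sets $\Sigma\cap V$ and $\Sigma\cap V^\perp$, so one of them is empty. Hence (C) holds automatically. Since $\|f\|_{L^2(\mu)}=\|L^{1/2}f\|_K$ and $K(t,t')=\sum_i\phi_i(t)\phi_i(t')$, we obtain the following.

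**Corollary 2.7.** *In this setting, Algorithm (2) satisfies $\mathbb E\|f_k-f^0\|_{L^2(\mu)}^2\to0$ for every $f^0\in\mathcal H_K$. Under (R),*
$$\mathbb E\|f_k-f^0\|_{L^2(\mu)}^2=(\|f^0\|_K^2+o(1))\,u_k,$$
*and $u_k^{-1/2}(f_k-f^0)$ converges in distribution in $L^2(\mu)$ to the centered Gaussian process with covariance $\|f^0\|_K^2\,K$.* □

**Example 2.8.** Let $\mu$ be uniform on $[0,1]$.

For $K(t,t')=e^{-|t-t'|}$, it is classical that $\lambda_i\sim2/(\pi i)^2$. Hence $\mathcal N(\lambda)\sim(2\lambda)^{-1/2}$, and for $f^0\ne0$,
$$\mathbb E\|f_k-f^0\|^2_{L^2(\mu)}\sim\frac{\|f^0\|_K^2}{\sqrt{2\pi k}}.$$
The rescaled error tends to a stationary Ornstein–Uhlenbeck process.

For $K(t,t')=e^{-(t-t')^2/2}$, truncating the feature map $(e^{-t^2/2}t^n/\sqrt{n!})_{n\ge0}$ gives $\Lambda_d\le\sum_{n\ge d}1/n!$, so $\theta=0$. The expected error tends to zero, but almost surely a subsequence of $f_k$ tends to the zero function in $\mathcal H_K$.

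**Discussions on Related Work.** Paquette et al. [12, 13] and Velikanov, Kuznedelev and Yarotsky [16] describe the loss of stochastic gradient descent by a scalar renewal equation. That equation comes from a high-dimensional limit, from Gaussian features, or from a spectral closure assumption. In [16], power laws are derived strictly below the stability threshold, and exponential growth above it. Theorem 2.4 has the form that the critical case of such an equation suggests, by the renewal theorem of Garsia and Lamperti [7]. For general $\rho$, however, no closed scalar equation is available, and second moments do not determine limit laws or sample paths.

We start from the operator $Q_\eta$ of [8]. At $\eta=2$ the quadratic form of $I-Q_\eta$ vanishes at the identity. We show that (C) makes this the only degenerate direction, and compute the cost of approximating the identity by Hilbert–Schmidt operators. This adapts the capacity method for reversible Markov chains. Unlike the constants in [4, 8], ours depend on $\rho$. Compactness cannot simply be dropped (Remark 3.4).

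**Notations and Quoted Results.** Let $\Pi_d$ be the projection onto $\mathrm{span}\{\phi_1,\dots,\phi_d\}$, and let $\Pi_d^\perp=I-\Pi_d$. Under (C),
$$\delta_d:=\sup_{\xi\in\Sigma}\|\Pi_d^\perp\xi\|\to0 .$$
We write $\|\cdot\|_1$ for the trace norm, and $|Y|_p=(\mathbb E|Y|^p)^{1/p}$. Positive constants $c,C$ may change from line to line.

We use two theorems of Karamata [6, Sections VIII.9 and XIII.5]. First, a positive regularly varying sequence $w$ of index greater than $-1$ satisfies $\sum_{j<n}w_j\le Cnw_n$. Second, let $w_k\ge0$ be nonincreasing, $0\le\alpha<1$, and $\ell$ slowly varying. Then
$$\sum_kw_kz^k\sim(1-z)^{\alpha-1}\ell\big(\tfrac1{1-z}\big)\ \ (z\uparrow1)\quad\Longrightarrow\quad w_k\sim\frac{k^{-\alpha}\ell(k)}{\Gamma(1-\alpha)}. \tag{3}$$

Let $S=\sum_jD_j$ be a finite sum of martingale differences, and let $V$ be the sum of their conditional variances. For $1<q\le2$, with $\Phi$ the standard normal distribution function,
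$$\mathbb E|S|^q\le2\sum_j\mathbb E|D_j|^q, \tag{4}$$
$$\mathbb E|S|^{2q}\le C_q\Big(\mathbb EV^q+\sum_j\mathbb E|D_j|^{2q}\Big), \tag{5}$$
$$\sup_t\big|\mathbb P(S\le t\sqrt{\mathbb EV})-\Phi(t)\big|\le C_q\left(\frac{\mathbb E|V-\mathbb EV|^q+\sum_j\mathbb E|D_j|^{2q}}{(\mathbb EV)^q}\right)^{1/(2q+1)}. \tag{6}$$
These are the inequalities of von Bahr–Esseen [1], Burkholder–Rosenthal [9, Theorem 2.12], and Heyde–Brown [11].

## 3 Rates of Convergence in Mean Square

Let $\mathcal J$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators on $H$, and put $P=\xi\otimes\xi$. As in [8], define self-adjoint operators on $\mathcal J$ by $S_L(B)=(LB+BL)/2$, $R_*(B)=\mathbb E[PBP]$, and
$$Q_\eta(B)=\mathbb E[(I-\eta P)B(I-\eta P)],\qquad Q_\eta=I-2\eta S_L+\eta^2R_* .$$
Then $\mathbb E[r_{k+1}\otimes r_{k+1}]=Q_\eta^k(x^0\otimes x^0)$. The two weak errors are the inner products of this operator with $x'\otimes x'$ and with $L$.

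Write $Q=Q_2$, $U=I-2P$, $U_k=I-2\xi_k\otimes\xi_k$, and $G_k=U_k\cdots U_1$. For $\eta=2$ we have $r_{k+1}=-G_kx^0$. The operators $G_k$ and $G_k^T$ have the same law.

For bounded self-adjoint $B$, with entries $B_{ij}=\langle\phi_i,B\phi_j\rangle$, put
$$\bar B=\mathrm{Tr}(LB),\qquad\|B\|_L^2=\mathbb E\|B\xi\|^2=\sum_{i,j}\lambda_iB_{ij}^2,\qquad\mathcal E(B)=4\,\mathbb E\|B\xi-\langle\xi,B\xi\rangle\xi\|^2 .$$
Adding a multiple of $I$ to $B$ does not change $\mathcal E(B)$. For $B\in\mathcal J$,
$$\langle B,(I-Q_\eta)B\rangle_{\sf HS}=2\eta\|B\|_L^2-\eta^2\,\mathbb E\langle\xi,B\xi\rangle^2=\tfrac\eta2\,\mathcal E(B)+\eta(2-\eta)\,\mathbb E\langle\xi,B\xi\rangle^2. \tag{7}$$

*Proof of Theorem 2.2.* A splitting subspace $V$ is almost surely invariant under $U$. If it has finite dimension and $0\ne x^0\in V$, then $r_k$ stays in $V$ with constant norm, and convergence fails.

Conversely, $Q$ is a self-adjoint contraction, so $Q^k\to0$ strongly unless $QB=\pm B$ for some $B\ne0$. In that case $UBU$ has the same norm as its mean $\pm B$, and hence equals it almost surely. Then $P$ commutes with $B^2$, and so with the projection onto any eigenspace $V$ of $B^2$ with positive eigenvalue. This forces $\xi\in V\cup V^\perp$, and $V$ is finite-dimensional.

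If $\eta>2$, the value of (7) at $B=\Pi_d$ tends to $2\eta-\eta^2<0$. So the spectral projection of $Q_\eta$ onto $[1+c,\infty)$ is nonzero for some $c>0$. The operators $x\otimes x$ span a dense subspace of $\mathcal J$, so this projection does not annihilate some $x^0\otimes x^0$. It remains to note that $\mathbb E\langle x^0,r_{2k+1}\rangle^2=\|Q_\eta^k(x^0\otimes x^0)\|_{\sf HS}^2$. □

For the rest of this section, assume (C). The first lemma is proved in Appendix A.

**Lemma 3.1.** *There is $\gamma_0>0$ such that the spectrum of $Q_\eta$ lies in $[-1+\gamma_0,1]$ for all $1\le\eta\le2$.*

**Lemma 3.2.** *There is $\gamma>0$ such that $\mathcal E(B)\ge\gamma\|B-\bar BI\|_L^2$ for every bounded self-adjoint $B$.*

*Proof.* Let $\mathcal H$ be the closure in $L^2(\rho;H)$ of the maps $\xi\mapsto B\xi$. Its norm extends $\|\cdot\|_L$. Define the contraction $T:\mathcal H\to L^2(\rho)$ by $(TF)(\xi)=\langle\xi,F(\xi)\rangle$. Then $\mathcal E$ is the quadratic form of $4(I-T^*T)$.

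The map $B\mapsto\Pi_dB\Pi_d$ extends to an orthogonal projection of finite rank on $\mathcal H$. We have
$$\langle\xi,(B-\Pi_dB\Pi_d)\xi\rangle=\langle\Pi_d^\perp\xi,B\xi\rangle+\langle\Pi_d^\perp\xi,B\Pi_d\xi\rangle,$$
and $\mathbb E\|B\Pi_d\xi\|^2\le\|B\|_L^2$. Therefore
$$\|T(B-\Pi_dB\Pi_d)\|_{L^2(\rho)}\le2\delta_d\|B\|_L . \tag{8}$$
So $T$ is compact. Since $\bar BI$ is the projection of $B$ onto $\mathbb RI$ in $\mathcal H$, it suffices to show that $\ker(I-T^*T)=\mathbb RI$.

An element of this kernel has the form $F(\xi)=f(\xi)\xi$ with $f$ scalar. The symmetry $\langle F(\xi),\xi'\rangle=\langle\xi,F(\xi')\rangle$ survives $L^2$ limits. Thus $(f(\xi)-f(\xi'))\langle\xi,\xi'\rangle=0$ almost surely.

If $f$ is not almost surely constant, then some set $E=\{f\le a\}$ has $0<\rho(E)<1$. The restrictions of $\rho$ to $E$ and to its complement have orthogonal supports. The closed span of either support splits $\rho$, contrary to (C). □

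For $\varepsilon>0$, define
$$\mathrm{cap}(\varepsilon)=\inf\{\varepsilon\|B\|_{\sf HS}^2+\mathcal E(B):B\in\mathcal J,\ \bar B=1\}=\frac1{\langle L,(\varepsilon+I-Q)^{-1}L\rangle_{\sf HS}}. \tag{9}$$

**Lemma 3.3.** *As $\varepsilon\downarrow0$, $\mathrm{cap}(\varepsilon)\sim\varepsilon\mathcal N(\varepsilon/4)$. Moreover, $\mathrm{cap}(\varepsilon)\ge c\,\varepsilon\mathcal N(\varepsilon)$ for $0<\varepsilon\le1$.*

*Proof.* For the upper bound take $B=4L(\varepsilon+4L)^{-1}$. Then $\bar B\to1$, and
$$\varepsilon\|B\|_{\sf HS}^2+\mathcal E(B)\le\varepsilon\|B\|_{\sf HS}^2+4\|I-B\|_L^2=\varepsilon\mathcal N(\varepsilon/4).$$

For the lower bound let $\bar B=1$. Put $Y=I-B$, $Y_0=\Pi_dY\Pi_d$ and $Y_1=Y-Y_0$. By (8),
$$\mathcal E(B)=4\|Y_0\|_L^2+4\|Y_1\|_L^2-4\|TY_0+TY_1\|^2\ge4\|Y_1\|_L^2-32\delta_d\|Y\|_L^2 .$$
Lemma 3.2 gives $\|Y\|_L^2\le\mathcal E(B)/\gamma$. Consequently
$$\Big(1+\frac{32\delta_d}\gamma\Big)\big(\varepsilon\|B\|_{\sf HS}^2+\mathcal E(B)\big)\ge\sum_{i>d}\big[\varepsilon B_{ii}^2+4\lambda_i(1-B_{ii})^2\big]\ge\sum_{i>d}\frac{4\varepsilon\lambda_i}{\varepsilon+4\lambda_i}.$$
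The last sum is at least $\varepsilon(\mathcal N(\varepsilon/4)-d)$. Let $\varepsilon\downarrow0$ and then $d\to\infty$. The second claim follows from the first and the bound $\mathrm{cap}(\varepsilon)\ge\varepsilon$. □

**Remark 3.4.** Let $\{e_i\}$ be an orthonormal basis, and let $\xi=(e_i-e_{i+1})/\sqrt2$ with probability $p_i=6/(\pi i)^2$. No nontrivial subspace splits $\rho$, but $\Sigma$ is not compact. The vectors with even $i$ are orthonormal, so $\lambda_i\ge p_{2i}$ and $\mathcal N(\lambda)\ge c\lambda^{-1/2}$ for small $\lambda$.

Take $B$ diagonal, with entries equal to 1 up to index $n=\lceil\varepsilon^{-1/4}\rceil$, decreasing linearly to 0 at $2n$, and zero afterwards. Then $\mathcal E(B)=\sum_ip_i(B_{ii}-B_{i+1,i+1})^2\le Cn^{-3}$, whence $\mathrm{cap}(\varepsilon)\le C\varepsilon^{3/4}$. By (9), the worst-case error $\|Q^k(L)\|$ over unit targets is not $O(1/\mathcal N(1/k))$.

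For self-adjoint trace class $X$, let $\|X\|_*=\sup|\mathrm{Tr}(XB)|/\|B\|_L$, the supremum being over nonzero bounded self-adjoint $B$. The Cauchy–Schwarz inequality and $2\sqrt{\lambda_i\lambda_j}\le\lambda_i+\lambda_j$ give
$$\|L\|_*\le1,\qquad\|x\otimes x\|_*\le\|L^{-1/4}x\|^2. \tag{10}$$

*Proof of Theorem 2.3.* Let $\varepsilon=1/k$ and $B\in\mathcal J$. By (7),
$$\langle B,(\varepsilon+I-Q_\eta)B\rangle_{\sf HS}\ge\tfrac12\big(\varepsilon\|B\|_{\sf HS}^2+\mathcal E(B)\big)+(2-\eta)\bar B^2 .$$
We have $\|B\|_L^2=\bar B^2+\|B-\bar BI\|_L^2$ and $\varepsilon\mathcal N(\varepsilon)+2-\eta\le2$. By Lemmas 3.2 and 3.3, the right-hand side is therefore at least $c\,(\varepsilon\mathcal N(\varepsilon)+2-\eta)\|B\|_L^2$.

Let $\nu_X$ be the spectral measure of $Q_\eta$ at $X$. Duality gives
$$\int\frac{d\nu_X(t)}{1+k(1-t)}=\varepsilon\langle X,(\varepsilon+I-Q_\eta)^{-1}X\rangle_{\sf HS}\le\frac{C\|X\|_*^2}{\mathcal N(1/k)+(2-\eta)k}. \tag{11}$$
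On $[-1+\gamma_0,1]$ we have
$$|t|^k+k(1-t)t^{2k}\le\frac C{1+k(1-t)}. \tag{12}$$
Finally, $\langle X,Q_\eta^kY\rangle_{\sf HS}^2\le\int|t|^kd\nu_X\int|t|^kd\nu_Y$. Take $Y=x^0\otimes x^0$, and $X=x'\otimes x'$ or $X=L$, and use (10). □

Now assume also (R), and let $\eta=2$. The sequence $u_k$ is nonincreasing, tends to zero, and is regularly varying of index $-\alpha$. In particular $ku_k\to\infty$. Since $\mathcal N(\lambda/2)\le2\mathcal N(\lambda)$, we have $u_j\le2u_n$ for $j\ge n/2$. From (11) and (12),
$$\mathcal E(Q^kX)=\int t^{2k}(1-t)\,d\nu_X(t)\le C\|X\|_*^2\,\frac{u_k}k. \tag{13}$$
The integral also shows that $\mathcal E(Q^kX)$ is nonincreasing in $k$, with sum at most $\|X\|_{\sf HS}^2/\gamma_0$.

For a nonnegative sequence $w=(w_i)_{i\ge0}$, put $[w]=\sum_iw_i+\sup_i(i+1)w_i$. The next lemma is proved in Appendix A.

**Lemma 3.5.** *If $s>0$ and $s\alpha<1$, then $\sum_{j=0}^{n-1}w_{n-1-j}u_j^s\le C_s[w]\,u_n^s$ for all $n\ge1$.*

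Let $A=\mathbb EU=I-2L$. For a unit vector $v$, write
$$v_i=A^iv,\qquad b_i=4\langle v_i,Lv_i\rangle. \tag{14}$$
The sequence $b$ is nonincreasing. Since $\sum_{i\ge0}4\lambda(1-2\lambda)^{2i}=1/(1-\lambda)$ for $0<\lambda<1$, we have $[b]\le2/(1-\lambda_1)$, uniformly in $v$.

*Proof of Theorem 2.4.* **Step 1: regular vectors.** Put $a_k=\langle L,Q^kL\rangle_{\sf HS}$. By Lemma 3.1, $a_k$ differs from the nonincreasing sequence $\int_{[0,1]}t^kd\nu_L$ by an exponentially small term. Also, $\sum_k(1+\varepsilon)^{-k-1}a_k=1/\mathrm{cap}(\varepsilon)$. Lemma 3.3 and (3) give $a_k\sim u_k$.

Let $\|X\|_*$ and $\|Y\|_*$ be finite. Lemma 3.2 gives
$$|\mathrm{Tr}(XB)-\bar B\,\mathrm{Tr}X|\le C\|X\|_*\,\mathcal E(B)^{1/2}.$$
Apply this with $B=Q^kY$, for which $\bar B=\mathrm{Tr}(Y\,Q^kL)$. Then apply it to the pair $Y$, $Q^kL$. By (13),
$$\langle X,Q^kY\rangle_{\sf HS}=a_k\,\mathrm{Tr}X\,\mathrm{Tr}Y+O\big(\sqrt{u_k/k}\big)=(\mathrm{Tr}X\,\mathrm{Tr}Y+o(1))\,u_k. \tag{15}$$
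This proves both limits for vectors in $L^{1/4}(H)$.

**Step 2: a uniform bound.** We claim that $M_n=Q^n(L)$ satisfies
$$\|M_n\|\le Cu_n. \tag{16}$$
We use an operator recursion of the kind used in [3]; here compactness closes it. Put $\sigma_j=\sup_{\xi\in\Sigma}\langle\xi,M_j\xi\rangle$. Since $M_j\succeq0$,
$$M_{j+1}=AM_jA+4\big(R_*(M_j)-LM_jL\big)\preceq AM_jA+4\sigma_jL,$$
and
$$\sigma_j\le2\,\mathrm{Tr}(\Pi_dM_j)+2\delta_d^2\|M_j\|\le2a_j/\lambda_d+2\delta_d^2\|M_j\| .$$
Iterating the first inequality gives $\langle v,M_nv\rangle\le b_n/4+\sum_{j<n}b_{n-1-j}\sigma_j$ for unit $v$. Here $b_n\le C/(n+1)\le Cu_n$.

Let $\Xi_n=\max_{j\le n}\|M_j\|/u_j$. Lemma 3.5 yields $\Xi_n\le C/\lambda_d+C\delta_d^2\,\Xi_n$, with $C$ independent of $d$ and $n$. Choosing $d$ large proves (16).

**Step 3: general vectors.** Let $X=L$, or let $X=x'\otimes x'$ with $x'\in L^{1/2}(H)$. Then $0\preceq X\preceq CL$, so the operators $Q^k(X)/u_k$ are uniformly bounded by (16). The limit $\langle x^0,Q^k(X)x^0\rangle/u_k\to\|x^0\|^2\,\mathrm{Tr}X$ thus extends from the dense set $L^{1/4}(H)$ to $H$. The roles of $x^0$ and $x'$ are symmetric. □

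## 4 The Gaussian Limit

In this section we assume (C) and (R), and let $\eta=2$. We write each coordinate of the error as a martingale and show that its conditional variance concentrates. This needs a moment of order greater than two. We first bound all fluctuations in terms of that moment, and then use those bounds to control the moment itself.

If $\alpha<1/2$, set $q=2$. Otherwise choose
$$\frac2{1+\alpha}<q<\frac1\alpha,$$
which is possible because $\alpha<1$. In both cases $1<q\le2$ and $q\alpha<1$.

Fix a unit vector $x$ that is a finite combination of the $\phi_i$. Constants may now depend on $x$. Put $z_j=G_jx$, and let $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$, which is trivial for $j\le0$. Define the finite numbers
$$\Theta_n=\max_{0\le j\le n}\ \sup_{\|v\|=1}\ u_j^{-1}\,\big|\langle v,z_j\rangle\big|_{2q}^2 .$$
For $j\le n$, Hölder's inequality and the spectral expansion of a self-adjoint trace class operator $B$ give
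$$\big|\langle v,z_j\rangle\langle w,z_j\rangle\big|_q\le\Theta_nu_j\|v\|\|w\|,\qquad\big|\langle z_j,Bz_j\rangle\big|_q\le\Theta_nu_j\|B\|_1. \tag{17}$$

**Lemma 4.1.** *Let $X$ be self-adjoint and of trace class, with $\|X\|_*<\infty$. There are numbers $\tau_m(X)\to0$ such that, for $0\le m\le n$,*
$$\big|\langle z_{n-m},Q^m(X)z_{n-m}\rangle-\langle x,Q^n(X)x\rangle\big|_q\le C\,\Theta_nu_n\,\tau_m(X)^{1/q}.$$
*If $\alpha>0$, then $\tau_m(X)=O(m^{-c})$ for some $c>0$.*

*Proof.* Put $e_i=\mathcal E(Q^iX)^{q/2}$ and $\tau_m(X)=[(e_i\mathbf 1_{i\ge m})_i]$. The sequence $e_i$ is nonincreasing. If $q=2$, it is summable, as noted after (13). If $\alpha>0$, then $(1+\alpha)q/2>1$, so (13) gives $e_i=O(i^{-1-c})$. These cases cover all $\alpha$ and give the claims on $\tau_m$.

The process
$$Z_j=\langle z_j,Q^{n-j}(X)z_j\rangle,\qquad0\le j\le n, \tag{18}$$
is a martingale. With $M=Q^{n-1-j}(X)$ and $\xi=\xi_{j+1}$, its increment $Z_{j+1}-Z_j$ equals $W_j-\mathbb E[W_j|\mathcal F_j]$, where
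$$W_j=\langle z_{j+1},Mz_{j+1}\rangle-\langle z_j,Mz_j\rangle=-4\langle\xi,z_j\rangle\,\big\langle M\xi-\langle\xi,M\xi\rangle\xi,\ z_j\big\rangle .$$
Condition on $\xi$, which is independent of $z_j$. By (17) and Jensen's inequality, $\mathbb E|W_j|^q\le C(\Theta_nu_j)^qe_{n-1-j}$. Sum over $j<n-m$, using (4) and Lemma 3.5 with $s=q$. □

For a unit vector $v$, with the notation (14), we have
$$\langle v,z_n\rangle=\langle v_n,x\rangle+\sum_{j=0}^{n-1}D_j,\qquad D_j=\langle v_{n-1-j},z_{j+1}-Az_j\rangle. \tag{19}$$
The $D_j$ are martingale differences. The sum of their conditional variances is
$$V_n=\sum_{j<n}\langle z_j,B_{n-1-j}z_j\rangle,$$
where $B_i$ is the covariance operator of the random vector $2\langle\xi,v_i\rangle\xi$.

**Lemma 4.2.** *There is a function $\omega$, with $\omega(\beta)\to0$ as $\beta\downarrow0$, such that for all $n\ge1$ and all unit vectors $v$ with $\langle v,Lv\rangle\le\beta$,*
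$$|V_n-\mathbb EV_n|_q+\Big(\sum_{j<n}\mathbb E|D_j|^{2q}\Big)^{1/q}\le\omega(\beta)\,\Theta_nu_n .$$

*Proof.* We have $b_i\le4\beta$. Also $\|\Pi_dv_i\|^2\le\beta/\lambda_d$, so for all $i$ and all $\xi\in\Sigma$,
$$|\langle\xi,v_i\rangle|\le\kappa(\beta):=\inf_d\big(\delta_d+\sqrt{\beta/\lambda_d}\big),$$
and $\kappa(\beta)\to0$ as $\beta\downarrow0$. The variable $D_j$ is the conditionally centered version of $-2\langle v_{n-1-j},\xi_{j+1}\rangle\langle\xi_{j+1},z_j\rangle$. Conditioning on $\xi_{j+1}$ gives
$$\mathbb E|D_j|^{2q}\le C\kappa(\beta)^{2q-2}\,b_{n-1-j}\,(\Theta_nu_j)^q.$$
Lemma 3.5 then bounds the second term as required.

For the first term, write $B_i=\mathbb E[\zeta\otimes\zeta]$, where $\zeta$ is $2\langle\xi,v_i\rangle\xi$ minus its mean. Then $\mathbb E\|\zeta\|^2\le b_i$ and $\mathbb E\|\Pi_d^\perp\zeta\|^2\le\delta_d^2b_i$. Hence
$$\|B_i\|_1\le b_i,\qquad\|B_i-\Pi_dB_i\Pi_d\|_1\le2\delta_db_i .$$
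By (17) and Lemma 3.5, replacing each $B_i$ by $\Pi_dB_i\Pi_d$ changes $V_n-\mathbb EV_n$ by at most $C\delta_d\Theta_nu_n$ in $L^q$.

Expand $\Pi_dB_i\Pi_d$ in a fixed orthonormal basis of the self-adjoint operators on $\Pi_dH$. A basis element $X$ has $\|X\|_*<\infty$, and its coefficients $c_i$ satisfy $|c_i|\le b_i$. With $Y_j=\langle z_j,Xz_j\rangle$, it contributes $\sum_{j<n}c_{n-1-j}(Y_j-\mathbb EY_j)$. For an integer $m\ge1$, decompose
$$Y_j-\mathbb EY_j=\big(\mathbb E[Y_j|\mathcal F_{j-m}]-\mathbb EY_j\big)+\sum_{t=0}^{m-1}\big(\mathbb E[Y_j|\mathcal F_{j-t}]-\mathbb E[Y_j|\mathcal F_{j-t-1}]\big).$$
The first bracket vanishes for $j\le m$. For $j>m$, its $L^q$ norm is at most $C\Theta_nu_j\tau_m(X)^{1/q}$, by Lemma 4.1.

For each fixed $t$, the remaining brackets are martingale differences in $j$. By (4) and (17), their weighted sum has $L^q$ norm at most
$$C\|X\|_1\Theta_n\Big(\sum_{j<n}b_{n-1-j}^qu_j^q\Big)^{1/q}\le C\|X\|_1\,\beta^{1-1/q}\,\Theta_nu_n .$$
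Summing over the finite basis, and using Lemma 3.5 once more, we get
$$|V_n-\mathbb EV_n|_q\le\Big(C\delta_d+C_d\max_X\tau_m(X)^{1/q}+C_d\,m\,\beta^{1-1/q}\Big)\Theta_nu_n .$$
The bracket becomes arbitrarily small on choosing first $d$, then $m$, and then $\beta$. □

To reach an arbitrary unit vector $v$, we move the last $m$ reflections onto it:
$$\langle v,z_n\rangle=\langle w,z_{n-m}\rangle,\qquad w=U_{n-m+1}\cdots U_nv. \tag{20}$$
The unit vector $w$ is independent of $z_{n-m}$ and has the law of $G_mv$. By (16),
$$\mathbb P(\langle w,Lw\rangle>\beta)\le\langle v,Q^m(L)v\rangle/\beta\le Cu_m/\beta. \tag{21}$$

**Lemma 4.3.** $\sup_n\Theta_n<\infty$.

*Proof.* Since $x\otimes x\preceq CL$, (16) and (19) give
$$\langle v_n,x\rangle^2+\mathbb EV_n=\mathbb E\langle v,z_n\rangle^2\le Cu_n$$
for all unit $v$. If $\langle v,Lv\rangle\le\beta$, then (5) and Lemma 4.2 yield
$$|\langle v,z_n\rangle|_{2q}^2\le C\,(1+\omega(\beta)\Theta_n)\,u_n,$$
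with $C$ independent of $\beta$.

For general $v$ and $n\ge2m$, condition on $w$ in (20). Use the last bound when $\langle w,Lw\rangle\le\beta$, and the definition of $\Theta_n$ otherwise. By (21) and $u_{n-m}\le2u_n$,
$$u_n^{-1}|\langle v,z_n\rangle|_{2q}^2\le C+C\big(\omega(\beta)+(u_m/\beta)^{1/q}\big)\Theta_n .$$
Choose $\beta$, and then $m$, so that the coefficient of $\Theta_n$ is at most $1/2$. For $n<2m$ the left-hand side is at most $1/u_{2m}$. Hence $\Theta_n\le\max\{1/u_{2m},2C\}$ for all $n$. □

*Proof of Theorem 2.5.* Fix a unit vector $w$ with $\langle w,Lw\rangle\le\beta$, and apply (19) to it. The term $\langle w,A^nx\rangle$ decays exponentially, because $x$ involves finitely many eigenvectors and $0<\lambda_i<1$. Since $x\in L^{1/2}(H)$, Theorem 2.4 gives $\mathbb EV_n/u_n\to1$. By (6) and Lemmas 4.2 and 4.3,
$$\limsup_n\ \sup_t\big|\mathbb P(\langle w,z_n\rangle\le t\sqrt{u_n})-\Phi(t)\big|\le C\omega(\beta)^{q/(2q+1)} .$$

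For an arbitrary unit vector $v$, use (20) with $m$ fixed. The law of $w$ does not depend on $n$, and $u_{n-m}/u_n\to1$. By Fatou's lemma and (21), the same upper limit for $v$ is at most $C\omega(\beta)^{q/(2q+1)}+Cu_m/\beta$. Letting $m\to\infty$ and then $\beta\downarrow0$ shows that $\langle v,z_n\rangle/\sqrt{u_n}$ tends to a standard normal variable.

By the Cramér–Wold theorem, $u_n^{-1/2}\Pi_dL^{1/2}z_n$ converges in law to $\sum_{i\le d}\sqrt{\lambda_i}g_i\phi_i$. The remainder satisfies $u_n^{-1}\mathbb E\|\Pi_d^\perp L^{1/2}z_n\|^2\le C\Lambda_d$, uniformly in $n$. Since the limit law is symmetric, this proves the theorem for $x^0=x$ and its multiples.

Such vectors are dense in $H$, and (16) gives $u_n^{-1}\mathbb E\|L^{1/2}G_nh\|^2\le C\|h\|^2$ for all $h\in H$. The general case follows by approximation. □

## 5 Analysis of Sample Paths

*Proof of Theorem 2.6(a).* The $G_k$ are isometries, so it suffices to prove $\langle\phi,z_k\rangle\to0$ almost surely when $x$ and $\phi$ are among the $\phi_i$. The idea is that a large value of $\langle\phi,z_k\rangle$ would force a large value of the martingale (18).

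Let $M_i=Q^i(L)$, and let $\lambda$ be the eigenvalue of $\phi$. By Lemma 3.2 and (13),
$$\lambda\|M_i\phi-a_i\phi\|^2\le\|M_i-a_iI\|_L^2\le Cu_i/i=o(u_i^2).$$
So $M_i\phi/u_i\to\phi$ in norm. As $M_i\succeq0$, there are $\varepsilon_i\to0$ such that, for large $i$ and all unit vectors $z$,
$$\langle z,M_iz\rangle\ge\frac{\langle z,M_i\phi\rangle^2}{\langle\phi,M_i\phi\rangle}\ge u_i\big(\langle z,\phi\rangle^2-\varepsilon_i\big). \tag{22}$$

For large $n$, we have $\langle x,M_nx\rangle\le2u_n$. Apply Doob's inequality to (18) with $X=L$. Lemmas 4.1 and 4.3 give, for $1\le m\le n$,
$$\mathbb P\Big(\max_{k\le n-m}\langle z_k,M_{n-k}z_k\rangle>3u_n\Big)\le Cm^{-c}. \tag{23}$$
Fix an integer $R\ge1$. Consider the pairs with $m=2^l$ and $n\in\{(R+2)m,\dots,(2R+1)m\}$ a multiple of $m$. By the Borel–Cantelli lemma, almost surely only finitely many of the corresponding events in (23) occur.

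Every large $k$ lies in some interval $[Rm,2Rm)$, and one of these $n$ then satisfies $m<n-k\le2m$. By (22), almost surely
$$\limsup_k\,\langle\phi,z_k\rangle^2\le3\lim_{m\to\infty}\frac{u_{Rm}}{u_{2m}}=3\,(2/R)^\alpha .$$
Let $R\to\infty$. □

For part (b) we use a criterion in the spirit of the Chung–Fuchs recurrence theorem. Its proof is in Appendix A.

**Lemma 5.1.** *Let $\|x\|=1$ and $\delta>0$. If $\sum_k\mathbb P(\langle x,G_kx\rangle\ge\delta)=\infty$, then $\limsup_k\langle x,G_kx\rangle\ge\delta^2$ almost surely.*

*Proof of Theorem 2.6(b).* Let $x=x^0/\|x^0\|$ and $z_k=G_kx$. Splitting $z_{j+1}$ into its conditional mean $Az_j$ and the centered part gives
$$\mathbb E\|\Pi_d^\perp z_{j+1}\|^2\le\mathbb E\|\Pi_d^\perp z_j\|^2+4\Lambda_d .$$
Hence $\mathbb E\|\Pi_dz_k\|^2\to1$ as $d\to\infty$, uniformly over $k\le\Lambda_d^{-1/2}$.

The variable $Y=\langle x,G_{2k}x\rangle$ has the law of $\langle z_k,z_k'\rangle$, where $z_k'$ is an independent copy of $z_k$. Therefore $\mathbb EY^j=\|\mathbb Ez_k^{\otimes j}\|^2\ge0$ for all $j\ge1$.

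We bound the even moments by the argument of Welch [17]. The number $\mathbb EY^{2m}$ is the squared Hilbert–Schmidt norm of the second moment operator of $z_k^{\otimes m}$. Compress this operator to the symmetric tensors over $\Pi_dH$. That space has dimension at most $\binom{d+m}m$, and the compression has trace $\mathbb E\|\Pi_dz_k\|^{2m}\ge(\mathbb E\|\Pi_dz_k\|^2)^m$. Thus
$$|Y|_{2m}\ge\mathbb E\|\Pi_dz_k\|^2\,\binom{d+m}m^{-1/(2m)}. \tag{24}$$
Since $\mathbb EY^{2m+1}\ge0$ and $|Y|\le1$,
$$\delta^{2m+1}+\mathbb P(Y\ge\delta)\ge\mathbb E(Y_+)^{2m+1}\ge\tfrac12\mathbb E|Y|^{2m+1}\ge\tfrac12|Y|_{2m}^{2m+1}. \tag{25}$$

Take $m=\lceil sd\rceil$ with $s>0$ fixed. By Stirling's formula, the right-hand side of (24) tends to
$$\psi(s)=\big[(1+1/s)(1+s)^{1/s}\big]^{-1/2}$$
as $d\to\infty$, uniformly over $k\le\Lambda_d^{-1/2}$. If $0<\delta<\psi(s)$, then (25) gives $\mathbb P(Y\ge\delta)\ge\delta^{2m+1}$ for large $d$ and all these $k$. It follows that
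$$\sum_k\mathbb P(\langle x,G_kx\rangle\ge\delta)\ge\big\lfloor\Lambda_d^{-1/2}\big\rfloor\,\delta^{2\lceil sd\rceil+1}.$$
The right-hand side is unbounded in $d$ whenever $\delta^{2s}>\sqrt\theta$.

As $s\downarrow0$, $\psi(s)^{2s}\to1$. So if $\theta<1$, suitable $s$ and $\delta$ exist, and Lemma 5.1 rules out weak convergence almost surely.

As $s\to\infty$, $\psi(s)\to1$. So if $\theta=0$, every $\delta<1$ is allowed, and $\limsup_k\langle x,G_kx\rangle=1$ almost surely. Since $x_{k+1}=x^0-G_kx^0$, this gives $\liminf_k\|x_k\|=0$. □

## Appendix

### A Some Technical Proofs

*Proof of Lemma 3.1.* The operator $R_*$ is a mean of rank-one projections on $\mathcal J$, so it is compact. The operator $S_L$ is diagonal with eigenvalues $(\lambda_i+\lambda_j)/2$. For each $c>0$, only finitely many of these exceed $\lambda_1/2+c$. By Weyl's theorem, the essential spectrum of $Q=I-4S_L+4R_*$ lies in $[1-2\lambda_1,1]$, and $1-2\lambda_1>-1$.

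The proof of Theorem 2.2 shows that $-1$ is not an eigenvalue of $Q$. Hence $I-Q\preceq(2-\gamma')I$ for some $\gamma'>0$. For $1\le\eta\le2$,
$$I-Q_\eta=\frac{\eta^2}4(I-Q)+\eta(2-\eta)S_L\preceq\Big(2\eta-\frac{\eta^2}2-\frac{\gamma'}4\Big)I\preceq\Big(2-\frac{\gamma'}4\Big)I .$$
Also $I-Q_\eta\succeq0$ by (7). □

*Proof of Lemma 3.5.* For $j\ge n/2$ we have $u_j\le2u_n$, so these terms contribute at most $2^s[w]u_n^s$. For $j<n/2$ we have $w_{n-1-j}\le2[w]/n$. Karamata's theorem gives $\sum_{j<n}u_j^s\le C_snu_n^s$, because $s\alpha<1$. □

*Proof of Lemma 5.1.* Suppose the conclusion fails. Then there are $a\in[0,\delta^2)$ and $m\ge1$ such that
$$p=\mathbb P\big(\langle x,G_jx\rangle\le a\text{ for all }j\ge m\big)>0 .$$
Put $w_k=G_k^Tx$. For $l>k$, we have $\langle w_k,w_l\rangle=\langle x,U_l\cdots U_{k+1}x\rangle$. So the event
$$E_k=\{\langle w_k,w_l\rangle\le a\text{ for all }l\ge k+m\}$$
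has probability $p$ and is independent of $w_k$.

Call $k$ good if $E_k$ holds and $\langle x,w_k\rangle\ge\delta$. If $k_1,\dots,k_n$ are distinct good indices in one residue class modulo $m$, then
$$n^2\delta^2\le\Big\|\sum_iw_{k_i}\Big\|^2\le n+n^2a .$$
Hence there are at most $m/(\delta^2-a)$ good indices. Taking expectations gives $p\sum_k\mathbb P(\langle x,G_kx\rangle\ge\delta)\le m/(\delta^2-a)$, a contradiction. □
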